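# Smoothed Complexity of Robustness Verification for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smoothed complexity of exact $\ell_\infty$ robustness verification for tree ensembles. The problem is NP-complete, and for $K$ trees on $d$ features it needs worst-case time $K^{\Omega(d)}$ under the Exponential Time Hypothesis (ETH). We let an adversary choose the ensemble, with arbitrary real leaf values, and then add independent Gaussian noise of standard deviation $\sigma$ to the split thresholds. We show that an ensemble with $N$ nodes and depth $D$ can then be verified exactly in expected time $N\,(D/\sigma)^d(d\log N)^{O(d)}$. This is nearly linear in the number of trees in every fixed dimension. For unbounded dimension and bounded depth we find a sharp threshold. For every $c>0$, the minimal adversarial perturbation can be computed in polynomial time up to radius $\sigma K^{-1/3-c}$, with high probability, and it is NP-hard to compute up to radius $\sigma K^{-1/3+c}$. Neither algorithm ever returns a wrong answer. The shape of the noise matters: under uniform noise of constant width, the $K^{\Omega(d)}$ lower bound survives.

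## 1 Introduction

Random forests and gradient boosted trees can be fooled by small changes to their input, and a verifier must determine how small such a change can be. Kantchelian et al. [14] proved this problem NP-complete. Chen et al. [7] recast it as a search for a maximum-weight clique among the leaf boxes. For $K$ trees with $n$ leaves on $d$ features, this gives running time $\min\{O(n^K),O((2Kn)^d)\}$. They also proposed a multi-level relaxation, which was fast and close to exact in their experiments. Its tightness is guaranteed only at the last level, which takes exponential time.

Worst-case analysis cannot remove the dimension from the exponent of $K$, because verification encodes the Clique problem. The usual hard instances, however, put every threshold at an exactly chosen position, while the thresholds of a trained model depend on a random sample. This suggests two questions:

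- If the thresholds are slightly random, can exact verification scale linearly with the number of trees?
- If the dimension is unbounded, up to what radius does exact verification take polynomial time?

We answer both questions for Gaussian noise. First, we show that on a small cube a perturbed tree is much more likely to act as a stump than to couple several features, at every scale of leaf values. We then show that these random stumps confine each coordinate of a near-optimal attack to a few short intervals.

These two facts give a multi-level algorithm that is exact and nearly linear in fixed dimension (Theorem 1). They also give a polynomial-time algorithm in any dimension for radii below about $\sigma K^{-1/3}$ (Theorem 2). Finally, we show that the exponent $1/3$ is optimal, that a factor $\sigma^{-\Omega(d)}$ is necessary, and that Theorem 1 fails for uniform noise (Theorem 3).

## 2 Background and Related Work

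**Robustness verification.** The score of an ensemble is $f(x)=\sum_{k=1}^K f_k(x)$. The trees have depth at most $D$, arbitrary real leaf values, and $N$ nodes in total. We assume $K\ge2$, $N\ge4$ and $1\le d,D\le N$. An internal node $u$ sends $x$ to the right if $x_{i_u}>t_u$, and to the left otherwise. For a closed box $B\subseteq[0,1]^d$ and an example $x^0$ with label $-1$, define

$$v^*(B)=\max_{x\in B}f(x),\qquad r^*=\inf\{r: v^*(\mathrm{Ball}(x^0,r))>0\}.\tag{1}$$

Balls are $\ell_\infty$ balls intersected with $[0,1]^d$. Here $v^*$ is the maximum clique weight of [7], and $r^*$ is the minimal adversarial perturbation. Multi-class problems reduce to (1) by subtracting class scores. Exhaustive search computes $v^*$ in time $N^{O(d)}$.

**The smoothed model.** Following Spielman and Teng [19], we perturb an arbitrary instance. An adversary fixes the trees, the leaf values and a center $\tau_u$ for each internal node. The thresholds $t_u\sim\mathcal N(\tau_u,\sigma^2)$ are then drawn independently, where $0<\sigma\le1$. The verifier sees $\sigma$ and the resulting ensemble, but not the centers. It must solve (1) for this ensemble. This differs from randomized smoothing [13], which certifies an averaged classifier. Running times count real arithmetic operations, square roots and comparisons. The symbols $A,A',A_0,A_1$ denote sufficiently large absolute constants.

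**Exact verification of tree-based models.** Polynomial-time algorithms are known for one tree [7] and for sums of stumps [1]. They are also known when thresholds in different trees are far apart [5] or lie on incompatible paths [4]. Noise does not create this structure: if all trees split one feature near the same value, some thresholds are typically only about $\sigma/K^2$ apart. General verifiers such as [7, 9, 14] take exponential time in the worst case.

Computing $v^*$ is the weighted depth problem for boxes. Chan [6] solves it in time $O(N^{d/2})$ for fixed $d\ge3$, and Backurs et al. [2] give a matching reduction from weighted clique. Parameterized hardness persists for regions with two facets [10]. We know of no earlier smoothed analysis of either problem. For ReLU networks, Soltanalian [18] shows that parameter noise does not make exact verification polynomial. Theorem 3(a) is a result of that kind for trees.

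**Techniques.** Random weights are known to isolate the optimum of a discrete problem [3]. In our model the weights are adversarial and only their positions are random. Lemma 2 handles this using the pairing argument behind the Kolmogorov–Rogozin inequality [17]. The scarcity of near-maxima was used in [12] to optimize one-dimensional Brownian motion. Algorithm 2 adapts the cavity recursion of Gamarnik et al. [11], which builds on Weitz [20]. They obtain approximations on bounded-degree graphs with random weights, whereas we need exact answers for arbitrary degrees and weights. The balance that produces the exponent $1/3$ is familiar from statistics [15].

We also use Renegar's theorem [16]: feasibility of $s$ polynomial inequalities of degree at most $q\ge2$ in $d$ real variables can be decided with $(sq)^{O(d)}$ operations.

## 3 Proposed Algorithms

We first analyze a single tree on a small cube, and then a sum of random stumps. Both algorithms rest on these two steps. The lemmas are proved in the Appendix.

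### 3.1 A Single Tree on a Small Cube

Let $Q=\prod_i[l_i,r_i]$. A node $u$ is *inside* $Q$ if $l_{i_u}\le t_u<r_{i_u}$. At any other node, all points of $Q$ take the same branch, and we replace the node by that branch. The result is the *reduced tree*. It agrees with $f_k$ on $Q$, and we do not simplify it further.

The internal nodes of the reduced tree are *live*, and $J_k$ denotes their number. For a live node $u$, let $\omega_u$ be the largest minus the smallest leaf value below $u$ in the reduced tree. If $J_k=1$, the tree is a *stump*: on $Q$ it equals a constant plus $w_k\mathbf 1[x_i>t]$. These quantities, apart from $t$, are determined by the *pattern* of $Q$, which records whether each threshold is to the left of, inside, or to the right of the corresponding side.

Fix $\lambda,z\ge1$, and let $Q$ be a cube of side

$$h\le\frac{\sigma}{160\,zD\sqrt\lambda}.\tag{2}$$

Call $u$ *remote* if $\tau_u$ is farther than $\sigma\sqrt{2\lambda}$ from $[l_{i_u},r_{i_u}]$. We write $\mathbb P_Q$ and $\mathbb E_Q$ for the law conditioned on no remote node being inside $Q$. This conditioning keeps the thresholds independent and discards probability at most $Ne^{-\lambda}$.

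**Lemma 1.** *The following hold under $\mathbb P_Q$.*

*(a) Condition a non-remote threshold to lie in a subinterval of its side of $Q$, and rescale that subinterval to $[0,1]$. The density lies in $[1/2,2]$. For every $q\ge2$, it is uniformly within $2^{-q}$ of a polynomial of degree less than $q$.*

*(b) $\mathbb E_Q\,z^{J_k}\le2$.*

*(c) For every feature $i$ and every nondecreasing $\Phi\ge0$,*

$$\mathbb E_Q\Big[z^{J_k-1}\sum_{u\text{ live in tree }k,\ i_u=i}\Phi(\omega_u/2)\Big]\le2\,\mathbb E_Q\big[\Phi(|w_k|)\,\mathbf 1[\text{tree }k\text{ is a stump on }i]\big].$$

Part (c) says that wherever interactions of a given size occur, stumps of comparable size are much more common. We measure the stumps on feature $i$ at scale $\delta>0$ by

$$V_i(\delta)=\sum_{\text{stumps }k\text{ on }i}\min(1,w_k^2/\delta^2),\qquad \mu_i(\delta)=\mathbb E_QV_i(\delta).$$

The function $\mu_i$ is continuous, nonincreasing, at most $K$, and tends to $0$ at infinity. The function $\delta^2\mu_i(\delta)$ is nondecreasing.

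### 3.2 Random Stumps Isolate the Optimum

Fix the pattern of $Q$ and all thresholds except those of the stumps on feature $i$. For a box $B\subseteq Q$, the maximum of $f$ over $B\cap\{x_i=y\}$ has the form $g(y)+W(y)$. Here $W$ is the sum of those stumps and $g$ is fixed, with $g=-\infty$ outside the side of $B$. We have no control over $g$, so the next lemma allows it to be arbitrary.

Let $W(y)=\sum_kw_k\mathbf 1[y>t_k]$ have at most $e^\lambda$ terms. The $t_k$ are independent, with densities in $[1/2,2]$ on $[0,1]$. Let $g:[0,1]\to[-\infty,\infty)$ take finitely many values, not all $-\infty$. Call $y$ *$\delta$-optimal* if $(g+W)(y)\ge\max(g+W)-\delta$. Put $V=\sum_k\min(1,w_k^2/\delta^2)$.

**Lemma 2.** *Let $\mathcal F$ be a family of intervals of length $\eta$ whose concentric triples lie in $[0,1]$ and have disjoint interiors. Suppose $\eta V\ge A_0\lambda$. Let $X$ count the members of $\mathcal F$ that contain a $\delta$-optimal point. Then:*

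*(a) $\mathbb P(X>9\lambda)=O(e^{-\lambda}/\eta)$.*

*(b) $\mathbb P(X\ge2)=O\big(\sqrt{\lambda/(\eta V)}+e^{-\lambda}/\eta\big)$.*

*Moreover, for any value of $V$:*

*(c) Suppose $g=-\infty$ outside $[1/3,2/3]$, and let $s$ be an independent point with density at most $2$. The probability that there are $\delta$-optimal points $y\le s<y'$ is $O(\sqrt{\lambda/V})$.*

### 3.3 An Exact Multi-level Algorithm in Nearly Linear Time

**Cells.** Set $b=\lceil Ad\log N\rceil$, $\lambda=\lceil A'db\rceil$ and $z=\lambda^{10}$. Tile $[0,1]^d$ by cubes $Q$ whose side $h$ is the largest power of two satisfying (2).

An *admissible interval* is a closed interval obtained from a side of a tile by at most $b$ bisections, or an endpoint of such an interval. The *children* of an interval are its two halves, except that the children of an interval of length $h2^{-b}$ are its two endpoints. A *cell* is a product of admissible intervals of one tile. Each tile has $2^{O(db)}$ cells.

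Except with probability $N^22^{-b}$, any two thresholds differ by more than $h2^{-b}$. We check this and use exhaustive search if it fails. Otherwise, each point of a finest interval passes the same tests as one of that interval's endpoints. We may therefore round the faces of the query $B$ to the grid. Within each tile, $B$ is then a union of $O(b)^d$ cells. It remains to compute $v^*(R)$ for one cell $R\subseteq Q$.

Give each node $u$ that is live on $Q$ the weight $a_u=z^{J_k/2}\omega_u$, where $k$ is its tree. The *load* of an interval $I=[l,r]$ on feature $i$ is

$$\mathrm{ld}(I)=\Big(\sum_{u\text{ live},\ i_u=i,\ l\le t_u<r}a_u^2\Big)^{1/2}.$$

**Bounds for a single level.** Adding the maxima of the individual trees on a cell, as in [7], can incur an error equal to the sum of their oscillations. Lemma 2 isolates the optimum only at the scale of the square root of the sum of their squares. To reach this scale, we fit a polynomial to $f$ and certify the residual.

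**Lemma 3.** *For a cell $C=\prod_iI_i$ we can compute a polynomial $P_C$ and a number $\rho_C$ such that $|f-P_C|\le\rho_C$ on $C$, for every outcome of the noise. If all $J_k\le\lambda$, the degree is at most $\lambda^2$ and the time is $\lambda^{O(d)}(N+\sum_kz^{J_k})$. With $\mathbb P_Q$-probability at least $1-e^{-\lambda}$, we have $\rho_C\le\sum_i\mathrm{ld}(I_i)$.*

**Refining the levels.** We keep a list of candidate intervals for each feature, and alternately prune and refine these lists.

> **Algorithm 1: Exact maximization on a cell $R=\prod_iR_i$**
>
> Start with $\mathcal I_i=\{R_i\}$ for each $i$, and repeat:
>
> 1. Let $\Delta$ be the largest load in any list. If $\Delta=0$, evaluate $f$ at one point of each cell in $\prod_i\mathcal I_i$ and return the largest value.
> 2. For each cell $C\in\prod_i\mathcal I_i$, compute $m_C$ with $|m_C-\max_CP_C|\le\Delta$. Thus $v^*(C)$ lies between $m_C-\rho_C-\Delta$ and $m_C+\rho_C+\Delta$.
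> 3. Keep an interval only if it is a side of a cell whose upper bound is at least the largest lower bound.
> 4. If an interval of load $\Delta$ remains, replace one such interval by its children.

Some cell always contains a maximizer. When $\Delta=0$, the score is constant on each cell. Every other round deletes or splits an interval. The algorithm therefore terminates and is always correct.

Call an admissible interval $I$ on feature $i$ *critical* if $\mathrm{ld}(I)>0$ and some $x\in R$ with $x_i\in I$ satisfies $f(x)\ge v^*(R)-8d\cdot\mathrm{ld}(I)$.

**Lemma 4.** *For a fixed cell $R$, with $\mathbb P_Q$-probability at least $1-2^{O(b)}e^{-\lambda}$, all $J_k\le\lambda$ and there are only $\lambda^{O(1)}$ critical intervals.*

**Theorem 1.** *There is a deterministic algorithm that always computes $v^*(B)$ and $r^*$ exactly, and whose running time on the worst query has expectation*

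$$N\,(D/\sigma)^d\,(d\log N)^{O(d)}.$$

*In particular, the query may be chosen after the noise.*

*Proof.* Run Algorithm 1 on the cells of $B$, in parallel with exhaustive search.

Call a tile *good* if no remote node is inside it and the probabilistic conclusions of Lemmas 3 and 4 hold for all its cells. A tile is bad with probability at most $2^{O(db)}e^{-\lambda}\le2^{-b}$. Bad tiles and failed separation checks therefore contribute $(h^{-d}+N^2)2^{-b}N^{O(d)}=O(h^{-d})$ to the expected time.

In a good tile, $\rho_C\le d\Delta$ in every round. An interval that survives step 3 is thus a side of a cell $C$ with $v^*(C)\ge v^*(R)-4(d+1)\Delta$. Hence every interval that we split is critical. There are then $\lambda^{O(1)}$ rounds, each with $\lambda^{O(d)}$ cells.

Each tree varies by at most $\Delta$ on $C$. So $\max_CP_C$ is within $(K+d)\Delta$ of any value of $f$ on $C$. Bisection finds $m_C$ with $O(\log N)$ calls to Renegar's algorithm, each costing $\lambda^{O(d)}$.

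The tile therefore costs $\lambda^{O(d)}(N+\sum_kz^{J_k})$ for every query. By Lemma 1(b), its expected contribution is $\lambda^{O(d)}N$. There are $h^{-d}=(D/\sigma)^d\lambda^{O(d)}$ tiles, and $\lambda=O(d^2\log N)$.

Finally, $v^*(\mathrm{Ball}(x^0,r))$ changes only at the radii $|t_u-x^0_{i_u}|$. Binary search finds $r^*$ with $O(\log N)$ queries. ∎

A weighted box is a tree of depth $2d$, so the theorem also applies to the underlying geometric problem.

**Corollary 1.** *Take $M$ boxes with arbitrary real weights, and shift their facets by independent $\mathcal N(0,\sigma^2)$ variables. The maximum weighted depth over $[0,1]^d$ can be computed in expected time $M\sigma^{-d}(d\log M)^{O(d)}$.*

### 3.4 Verification Beyond Fixed Dimension

We now let $d$ be arbitrary. To see where the threshold should lie, take bounded depth and unit leaf values, and put $p=\epsilon/\sigma$. On a ball of radius $\epsilon$, about $Kp$ trees act as stumps, and their sum fluctuates by about $\sqrt{Kp}$. About $Kp^2$ trees couple two features. Couplings appear at $p=K^{-1/2}$, but they overtake the fluctuations only at $p=K^{-1/3}$. We prove that verification stays easy up to this second point.

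**A pairwise problem.** Fix $0<c<1/3$. In this subsection, $\lambda=\lceil A'\log N\rceil$ and $z=\lambda K^{1/3+c}$. Let $Q$ be the cube of side $6\epsilon$ centered at $x^0$, and let $B\subseteq\mathrm{Ball}(x^0,\epsilon)$ be a box. We report failure if some $J_k\ge3$.

A reduced tree with two live nodes on different features $i,j$ is an *edge* $e$. We write $t_{e,i},t_{e,j}$ and $\omega_{e,i},\omega_{e,j}$ for the parameters of these nodes. We write $f_e(\cdot,\cdot)$ for the value of the tree as a function of their two bits. The other trees add up to a constant and univariate functions $\varphi_i$. An *instance* $F$ is a sum of edges and univariate functions on a set of features, and $\mathrm{opt}(F)$ is its maximum over $B$.

**The recursion.** Sort the edges of $F$ at feature $i$ as $e_1,e_2,\dots$ by their thresholds on $i$. Form $F_r$ by deleting feature $i$ and $\varphi_i$, and setting its bit to $1$ in $e_1,\dots,e_r$ and to $0$ in the other edges. The *profile* $M_{F,i}(y)=\max\{F(x):x\in B,\ x_i=y\}$ satisfies

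$$M_{F,i}(y)=\mathrm{opt}(F_0)+\varphi_i(y)+\sum_r\gamma_r\mathbf 1[y>t_{e_r,i}],\qquad\gamma_r=\mathrm{opt}(F_r)-\mathrm{opt}(F_{r-1}).\tag{3}$$

Let $e=e_r$ join $i$ to $j$, and let $F_r^-$ be $F_r$ with $e$ removed entirely. The *gap* of a function $M$ at $s$ is $\max_{y>s}M-\max_{y\le s}M$, where an empty maximum is $-\infty$. If $G$ is the gap of $M_{F_r^-,j}$ at $t_{e,j}$, then

$$\gamma_r=\psi_e(G):=\max\{G+f_e(1,1),f_e(1,0)\}-\max\{G+f_e(0,1),f_e(0,0)\}.$$

The function $\psi_e$ is constant on $G>\omega_{e,j}$ and on $G<-\omega_{e,j}$, which also defines it at $\pm\infty$. Moreover $|\psi_e|\le\omega_{e,i}$. A rough estimate of $G$ therefore often determines $\gamma_r$ exactly.

> **Algorithm 2: $\mathrm{Profile}(F,i,\ell)$**
>
> Set $\hat M=\varphi_i$ and $\mathrm{err}=0$. For each edge $e=e_r$ joining $i$ to a feature $j$:
>
> 1. If $\ell>0$, compute $(\hat M',\mathrm{err}')=\mathrm{Profile}(F_r^-,j,\ell-1)$. Let $\hat G$ be the gap of $\hat M'$ at $t_{e,j}$.
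> 2. If $\ell>0$, and either $\mathrm{err}'=0$ or $|\hat G|>\omega_{e,j}+\mathrm{err}'$, add $\psi_e(\hat G)\mathbf 1[y>t_{e,i}]$ to $\hat M(y)$.
> 3. Otherwise call $e$ *unresolved* and add $\omega_{e,i}$ to $\mathrm{err}$.
>
> Return $(\hat M,\mathrm{err})$.

We claim that $M_{F,i}-\mathrm{opt}(F_0)-\hat M$ consists exactly of the unresolved terms of (3), so its oscillation is at most $\mathrm{err}$. Indeed, by induction on $\ell$ we have $|G-\hat G|\le\mathrm{err}'$ whenever the gaps are finite. Step 2 thus adds the correct term.

If a call resolves all its edges, then $\mathrm{opt}(F)=\mathrm{opt}(F_0)+\max\hat M$. We eliminate the features one at a time in this way, in a fixed order. We report failure if one of these top-level calls leaves an edge unresolved.

**Lemma 5.** *Suppose (2) holds. There is a set of bad patterns, of $\mathbb P_Q$-probability at most $N^2e^{-\lambda}$, with the following property. For every fixed $B$, the $\mathbb P_Q$-probability that the pattern is not bad and a top-level call leaves an edge unresolved is at most $2K(K^{-c}/2)^\ell$.*

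**Theorem 2.** *Fix $0<c<1/3$. There is an algorithm with running time $O(N)+K^{O(1/c)}$, in any dimension, that either reports failure or outputs the exact values of $v^*(\mathrm{Ball}(x^0,\epsilon))$ and $\min(r^*,\epsilon)$. If $x^0$ and $\epsilon$ are chosen independently of the noise and*

$$\epsilon\le\frac{\sigma K^{-1/3-c}}{AD\log^2N},$$

*then it fails with probability at most $K^{-c}$.*

*Proof.* The bound on $\epsilon$ implies (2). Take $\ell=\lceil12/c\rceil$ and $m=100K^3$. Compute $v^*$ at the radii $0,\epsilon/m,\dots,\epsilon$. There are at most $2K$ live nodes, so this takes time $O(N)+K^{\ell+O(1)}$.

Report failure also if two live nodes have distances $|t_u-x^0_{i_u}|$ within $\epsilon/m$ of each other. By Lemma 1(a), these distances have densities at most $1/\epsilon$, so this has probability at most $4K^2/m$. Otherwise, if $v^*$ becomes positive between two consecutive radii, $r^*$ is the unique such distance between them. In the remaining cases $r^*=0$ or $r^*\ge\epsilon$.

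By Lemma 1(b), some $J_k\ge3$ with probability at most $2K/z^3=2K^{-3c}/\lambda^3$. The total failure probability is at most

$$(N+N^2)e^{-\lambda}+2K^{-3c}/\lambda^3+2K(m+1)(K^{-c}/2)^\ell+4K^2/m\le K^{-c}.\qquad∎$$

## 4 Lower Bounds

In this section, an algorithm is a Turing machine that can read the bits of the thresholds and succeeds with probability at least $2/3$. It reports $r^*$ by naming the node whose threshold determines it. Under randomized ETH, no randomized algorithm detects a $d$-clique in an $n$-vertex graph in time $\Gamma(d)n^{o(d)}$, for any computable $\Gamma$ [8].

**Theorem 3.**

*(a) Fix $\sigma\in(0,1]$ and $c\in(0,1/3)$, and let $\epsilon=\sigma K^{-1/3+c}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm computes $\min(r^*,\epsilon)$, and none computes $v^*(\mathrm{Ball}(x^0,\epsilon))$, for Gaussian-perturbed trees of depth two.*

*(b) Under randomized ETH, no algorithm decides whether $v^*(B)>0$ in time $\Gamma(d)\sigma^{-o(d)}N^{O(1)}$ for Gaussian-perturbed trees of depth four.*

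*(c) Fix $\sigma\in(0,1]$ and let the noise be uniform on $[-\sigma,\sigma]$. Under randomized ETH, no algorithm decides whether $v^*(B)>0$ in time $\Gamma(d)K^{o(d)}$ for perturbed trees of depth two.*

The proof is in Appendix F. Part (a) matches the exponent in Theorem 2. Part (b) matches the dependence on $\sigma$ in Theorem 1, up to a constant factor in the exponent. Part (c) shows that a bound on the noise density is not enough for Theorem 1. Discontinuities in the density allow the expected score itself to encode a clique instance.

These results have limits. The threshold concerns exact values, and the yes/no question at a single radius may be easier. Independent noise is an idealization of training. The polylogarithmic factors in Theorem 1 are large, and we make no claim about practical running time.

## Appendix A: Proof of Lemma 1

(a) Let $u$ be non-remote. Extend its side of $Q$ by $\sigma/(10\sqrt\lambda)$ at both ends. The extended interval lies within $2\sigma\sqrt\lambda$ of $\tau_u$. The log-density has slope at most $2\sqrt\lambda/\sigma$ there, so the density varies by a factor less than $2$. This gives the bounds $1/2$ and $2$. It also gives

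$$\mathbb P_Q(u\text{ inside})\le\frac1{8zD}\min\{\mathbb P_Q(t_u\text{ left of }Q),\ \mathbb P_Q(t_u\text{ right of }Q)\},\tag{4}$$

because $20h\sqrt\lambda/\sigma\le1/(8zD)$. For remote nodes, (4) is trivial.

The rescaled density is $p(0)\exp(\alpha y-\beta y^2)$ with $|\alpha|,|\beta|\le1/80$. It has modulus at most $3$ on the complex disk $|y|\le4$. By Cauchy's estimate, its Taylor remainder on $[0,1]$ is at most $\sum_{r\ge q}3\cdot4^{-r}\le2^{-q}$.

(b) Let $G_r$ be the largest value of $\mathbb E_Qz^J$ over subtrees of depth at most $r$, each reduced on its own. Then $G_0=1$. Conditioning on the root gives $G_r\le G_{r-1}+G_{r-1}^2/(8D)$. By induction, $G_r\le(1+1/(4D))^r\le2$ for $r\le D$.

(c) Fix a node $u$ on feature $i$, a leaf $a$ in its left subtree and a leaf $a'$ in its right subtree. Let $\mathcal R$ be the event that both leaves belong to the reduced tree. Let $\mathcal S$ be the event that they are its only leaves.

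Consider the at most $2D$ internal nodes, other than $u$, on the paths from the root to $a$ and $a'$. The event $\mathcal S$ says that $u$ is inside and each of these nodes sends all of $Q$ along its path. The event $\mathcal R$ also allows any of them to be inside. Such a node multiplies $z^{J_k-1}$ by $z$, and by an independent factor of mean at most $2$ from its other subtree. By (4) and independence,

$$\mathbb E_Q[z^{J_k-1}\mathbf 1_{\mathcal R}]\le(1+1/(4D))^{2D}\,\mathbb P_Q(\mathcal S)\le2\,\mathbb P_Q(\mathcal S).$$

If $u$ is live, some pair $a,a'$ in the reduced tree has values $v_a,v_{a'}$ differing by at least $\omega_u/2$. Multiply the inequality by $\Phi(|v_a-v_{a'}|)$ and sum over $u,a,a'$. The events $\mathcal S$ partition the event that the tree is a stump on $i$. ∎

## Appendix B: Proof of Lemma 2

Put $Y_I=\max_I(g+W)$, and discard the members with $Y_I=-\infty$. Note that $|\mathcal F|\le1/\eta$.

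**Making the $Y_I$ independent.** Say that $t_k$ *flanks* $I$ if it lies in an outer third of the triple of $I$. This has probability at least $\eta$. By the Chernoff bound, except with probability $e^{-\lambda}$, the terms flanking $I$ satisfy $\sum\min(1,w_k^2/\delta^2)\ge\eta V/2$.

Reveal which member each threshold flanks, and reveal the positions of the thresholds that flank none. The triples have disjoint interiors, so

$$Y_I=\text{const}+\sum_{t_k\text{ flanks }I}w_k\xi_k,$$

where $\xi_k$ indicates the left third. The $\xi_k$ are independent, with means in $[1/5,4/5]$.

**Reducing to fair coins.** Group the terms flanking $I$ into $\Omega(\eta V)$ blocks, each with $\sum w_k^2\ge16\delta^2$. Let $Z$ be the difference of two independent copies of a block sum. Then $\mathbb EZ^2\ge\frac8{25}\cdot16\delta^2$ and $\mathbb EZ^4\le7(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Z|>\delta)\ge1/28$.

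Generate each block sum by drawing two copies and choosing one with a fair coin. Reveal the copies, and reveal the coins of those blocks whose copies differ by at most $\delta$. Apply the Chernoff bound again. Outside an event of total probability $O(e^{-\lambda}/\eta)$, every $Y_I$ is now a constant plus a weighted sum of $n=\Omega(\eta V)$ fair bits, with all weights greater than $\delta$. The $Y_I$ remain independent. We work under this conditioning.

**A comparison of tails.** Let $s=\sqrt{\lambda n/2}$. All but an $e^{-\lambda}$ fraction of bit strings have at least $n/2-s$ zeros. Take such a string with $Y_I\ge y-\delta$ and flip any zero. The new string has $Y_I>y$ and at most $n/2+s+1$ ones. Double counting gives, for every $y$,

$$\mathbb P(Y_I\ge y-\delta)\le(1+\beta)\,\mathbb P(Y_I>y)+e^{-\lambda},\qquad\beta=O\big(\sqrt{\lambda/(\eta V)}\big).\tag{5}$$

We have $\beta\le1$ when $A_0$ is large.

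(a) We may assume that there are more than $\lambda$ members and that $e^{-\lambda}\le\eta$. Let $y$ be the largest number with $\sum_I\mathbb P(Y_I\ge y)\ge\lambda$. Then $\max_IY_I\ge y$ except with probability $e^{-\lambda}$. Also $\sum_I\mathbb P(Y_I>y)<\lambda$. By (5), the expected number of members with $Y_I\ge y-\delta$ is at most $3\lambda$. By the Chernoff bound, this number exceeds $9\lambda$ with probability at most $e^{-\lambda}$.

(b) Let $Y_{-I}$ be the maximum over the other members. If $X\ge2$, some $I$ satisfies $Y_{-I}\le Y_I\le Y_{-I}+\delta$. By (5) with $y=Y_{-I}+\delta$, this has probability at most $\beta\,\mathbb P(Y_I>Y_{-I}+\delta)+e^{-\lambda}$. The events $Y_I>Y_{-I}+\delta$ are disjoint. Summing over $I$ proves the claim.

(c) We may assume $V\ge\lambda$. Let $L\le1/3$ be the diameter of the set of $\delta$-optimal points. The probability in question is at most $2\,\mathbb EL$.

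Suppose $4\eta<L\le8\eta$, where $\eta$ is a power of two. Then two dyadic intervals of length $\eta$ contain $\delta$-optimal points and have indices differing by some $m\in\{4,\dots,8\}$. Both belong to a family consisting of every $m$-th dyadic interval that meets $[1/3,2/3]$. There are $30$ such families, and their triples lie in $[0,1]$. Part (b) applies whenever $\eta\ge\eta_0:=A_0\lambda/V$. Summing over powers of two,

$$\mathbb EL\le8\eta_0+\sum_{\eta_0\le\eta<1/12}O\big(\sqrt{\eta\lambda/V}+e^{-\lambda}\big)=O\big(\sqrt{\lambda/V}\big),$$

where we used $V\le e^\lambda$. ∎

## Appendix C: Proof of Lemma 3

**Construction.** Reduce the trees further to $C$, and rescale the nondegenerate sides of $C$ to $[0,1]$. The quantities $J_k$ and $\omega_u$ still refer to $Q$. If tree $k$ has a live node on $C$, let $u_k$ be its top such node.

Expand the tree as a multilinear polynomial in the bits of its live nodes. There are at most $2^{J_k}$ monomials. The absolute coefficients of the nonconstant ones sum to at most $4^{J_k}\omega_{u_k}$.

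Group the nonconstant monomials of all trees by the list $(i_1,\dots,i_r)$ of the features of their nodes. Repeated features are allowed. A monomial $m$ has a coefficient $c_m$ and a threshold vector $t_m\in[0,1)^r$. The sum of its group is $\nu([0,y))$, where $y=(x_{i_1},\dots,x_{i_r})$ and $\nu$ is the signed measure with mass $c_m$ at each $t_m$. Let $\bar\nu$ have mass $|c_m|$ at each $t_m$.

Let $\kappa(t,y)$ be the kernel of the orthogonal projection of $L^2[0,1]$ onto polynomials of degree less than $\lambda$. Its Legendre expansion gives $|\kappa|\le\sum_{j<\lambda}(2j+1)=\lambda^2$. Let $\pi$ be the signed measure with density $\sum_mc_m\prod_{l=1}^r\kappa(t_{m,l},y_l)$. Define $P_C$ as the sum of the constant terms and of the polynomials $\pi([0,y))$ over all groups.

**The certificate.** Suppose $n$ trees contribute to a group, and let $L=\lceil\log_2n\rceil$. By binary expansion, $[0,y)$ is a disjoint union of at most $(L+1)^r$ pieces. Each piece is either a dyadic box of volume at least $2^{-L}$, or is contained in a dyadic box of volume exactly $2^{-L}$. Hence $|(\nu-\pi)([0,y))|$ is at most

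$$(L+1)^r\Big[\max_{|H|\ge2^{-L}}|\nu(H)-\pi(H)|+\max_{|H|=2^{-L}}\bar\nu(H)+2^{-L}\lambda^{2r}\sum_m|c_m|\Big],\tag{6}$$

where $H$ ranges over half-open dyadic boxes. Let $\rho_C$ be the sum of (6) over all groups. This bound holds for every outcome of the noise.

A group has at most $2n(L+1)^r$ such boxes, and the density of $\pi$ has $\lambda^r$ coefficients. If all $J_k\le\lambda$, computing (6) for all groups takes time $\lambda^{O(1)}\sum_k\lambda^{3J_k}$. Each monomial contributes a polynomial of degree at most $\lambda^2$ to $P_C$, which can be expanded in time $\lambda^{O(d)}$. This proves the degree and time bounds.

**Size of the certificate.** Condition on the patterns of $Q$ and $C$. The live thresholds are independent and satisfy Lemma 1(a). Within a group, let $s_k$ be the sum of $|c_m|$ over the monomials of tree $k$, and let $S^2=\sum_ks_k^2$. Then $\sum_ks_k\le\sqrt nS$. The last term in the bracket of (6) is therefore at most $\lambda^{2r}S$. Also $\mathbb E\bar\nu(H)\le2^rS$ when $|H|=2^{-L}$.

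The function $\mathbb E\kappa(t,\cdot)$ is the projection of the density of $t$. By Lemma 1(a), it is within $2^{-\lambda}$ of that density in $L^2$, and hence in $L^1$. The nodes of a monomial are distinct, so their thresholds are independent. Thus

$$|\mathbb E(\nu(H)-\pi(H))|\le r2^r2^{-\lambda}\sqrt nS\le r2^rS.$$

The trees contribute independently to $\nu(H)-\pi(H)$ and to $\bar\nu(H)$. Tree $k$ contributes at most $2\lambda^{2r}s_k$ in absolute value. By Hoeffding's inequality, each of these quantities is within $4\lambda^{2r}S\sqrt{r\lambda}$ of its mean, except with probability $2e^{-2r\lambda}$.

Take a union bound over $r$, the at most $d^r$ groups of length $r$, and their boxes. With probability at least $1-e^{-\lambda}$, expression (6) is at most $\lambda^{4r}S$ for every group. Since $\sum_{\text{groups}}(2d)^{-r}\le1$, the Cauchy–Schwarz inequality gives

$$\rho_C^2\le\sum_{\text{groups}}(2d\lambda^8)^rS^2\le\sum_k(32d\lambda^8)^{J_k}\omega_{u_k}^2\le\sum_ka_{u_k}^2\le\sum_i\mathrm{ld}(I_i)^2.\qquad∎$$

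## Appendix D: Proof of Lemma 4

By Lemma 1(b), all $J_k\le\lambda$ except with probability $Ke^{-\lambda}$. Fix a feature $i$ and rescale its side of $Q$ to $[0,1]$.

For $l=0,\dots,b$, let $\delta_l$ be the largest $\delta>0$ with $2^{-l}\mu_i(\delta)\ge2A_0\lambda$. Put $\delta_l=0$ if there is none. In particular $\delta_b=0$. We interpret $\min(1,w^2/0)$ as $\mathbf 1[w\ne0]$. By continuity, $2^{-l}\mu_i(\delta_l)\le2A_0\lambda$ for all $l$. We claim that the following hold except with probability $2^{O(b)}e^{-\lambda}$.

1. If $\delta_l>0$, only $O(\lambda)$ dyadic intervals of length $2^{-l}$ contain the $i$-th coordinate of a point $x\in R$ with $f(x)\ge v^*(R)-\delta_l$.
2. For every $l$, every admissible interval $H$ of length at most $2^{1-l}$ satisfies $\sum_{t_u\in H}\min(1,a_u^2/\delta_l^2)=O(z\lambda)$. The sum is over live nodes on feature $i$.

For claim 1, the Chernoff bound gives $V_i(\delta_l)\ge\mu_i(\delta_l)/2$ except with probability $e^{-\lambda}$. Condition as in Section 3.2. Set aside the two end intervals, and apply Lemma 2(a) to the remaining intervals in each residue class modulo $3$.

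For claim 2, a live threshold lies in $H$ with conditional probability at most $4\cdot2^{-l}$, given the pattern. Also

$$\min(1,a_u^2/\delta_l^2)\le4z^{J_k}\min\big(1,(\omega_u/2)^2/\delta_l^2\big).$$

By Lemma 1(c), the sum has mean at most $32z\,2^{-l}\mu_i(\delta_l)=O(z\lambda)$. Omit the trees with $J_k>\lambda$. The remaining contributions are independent and lie in $[0,\lambda]$, so the Chernoff bound applies. A union bound over $i$, $l$ and $H$ proves both claims.

Now let $I$ be critical, and let $l$ be least with $\delta_l<8d\cdot\mathrm{ld}(I)$. If $l\ge1$, then $8d\cdot\mathrm{ld}(I)\le\delta_{l-1}$. So $I$ contains, or is contained in, one of the $O(\lambda)$ intervals $H$ of length $2^{1-l}$ from claim 1. If $l=0$, take $H=[0,1]$.

At most $b+1$ admissible intervals contain a given $H$. If instead $I\subseteq H$, the nodes of $I$ contribute at least

$$\min\big(1,\mathrm{ld}(I)^2/\delta_l^2\big)\ge\frac1{64d^2}$$

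to the sum in claim 2. There are therefore $O(d^2z\lambda)$ such intervals of each length. Summing over lengths, $H$, $l$ and $i$ gives $\lambda^{O(1)}$. ∎

## Appendix E: Proof of Lemma 5

**Bad patterns.** Call a pattern bad if $V_j(\delta)<\mu_j(\delta)/4$ for some $j$ and $\delta$ with $\mu_j(\delta)\ge16\lambda$. For each power of two $m\in[8\lambda,K]$ attained by $\mu_j$, take the largest $\delta$ with $\mu_j(\delta)=m$. By the Chernoff bound, $V_j(\delta)\ge m/2$ except with probability $e^{-\lambda}$. By monotonicity, these at most $N^2$ events together exclude a bad pattern.

Define

$$\theta_j(\delta)=\min\big\{1,A_1\sqrt{\lambda/\mu_j(\delta)}\big\},\qquad\theta_j(0)=0.$$

This function is nondecreasing and $\theta_j(\delta)/\delta$ is nonincreasing. It is therefore subadditive.

**One step of the recursion.** Fix a pattern that is not bad and has all $J_k\le2$. Each examination of an edge is indexed by the path of edges leading to it from a top-level call. Such a path visits distinct features, and the set of these paths depends only on the pattern.

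Consider an examination of $e$ that makes a recursive call at feature $j$. Let $U_e$ indicate that $e$ is unresolved, and let $U_{e'}$ be the corresponding indicators within that call. Condition on every threshold except $t_{e,j}$ and those of the stumps on $j$.

The instance passed to the call does not contain $e$. The instances passed further down do not contain feature $j$ or $\varphi_j$. Hence all $U_{e'}$ and $\mathrm{err}'$ are now fixed. Moreover $\hat M'=g+W$, where $g$ is fixed and $W$ is the sum of the stumps on $j$. The side of $B$ lies in the middle third of the side of $Q$.

If $U_e=1$, then $\mathrm{err}'>0$ and $|\hat G|\le\delta:=\omega_{e,j}+\mathrm{err}'$. In that case $\hat M'$ has $\delta$-optimal points on both sides of $t_{e,j}$. By Lemma 2(c), this has probability at most $\theta_j(\delta)$. We have $\mathrm{err}'=\sum_{e'}U_{e'}\omega_{e',j}$, and $U_e=0$ if all $U_{e'}=0$. Subadditivity therefore gives, conditionally on the pattern alone,

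$$\mathbb EU_e\le\sum_{e'}T(e,e')\,\mathbb EU_{e'},\qquad T(e,e'):=\theta_j(\omega_{e,j})+\theta_j(\omega_{e',j}).$$

Iterating, the conditional failure probability is at most the sum of $\prod_{r=1}^\ell T(e_{r-1},e_r)$ over oriented paths $(e_0,\dots,e_\ell)$ of distinct edges.

**Summing over paths.** Consider all triples consisting of a tree, a possible reduction of it to an edge, and an orientation. Let $\nu$ give each triple the $\mathbb P_Q$-probability of that reduction. The total mass of $\nu$ is at most $2K$. Set $T(e,e')=0$ unless the head of $e$ is the tail of $e'$, and regard $T$ as an integral operator on $L^2(\nu)$.

Distinct edges come from distinct trees, whose reductions are independent. The expected path sum is therefore at most $\langle1,T^\ell1\rangle\le2K\|T\|^\ell$.

The operator $T$ has one block for each feature $j$, and different blocks have orthogonal domains and orthogonal ranges. Block $j$ is a sum of two rank-one operators. Its norm is at most $2\sqrt{m_j\Theta_j}$, where $m_j$ is the expected number of edges at $j$ and $\Theta_j=\mathbb E_Q\sum_{e\text{ at }j}\theta_j(\omega_{e,j})^2$.

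Lemma 1(b) gives $m_j\le2K/z^2$. Lemma 1(c), with $\Phi$ the indicator of $[\delta/2,\infty)$, shows that the expected number of edges with $\omega_{e,j}\ge\delta$ is at most $8\mu_j(\delta)/z$.

For $y\in(0,1]$, apply this to the smallest possible value $\delta$ of $\omega_{e,j}$ with $\theta_j(\delta)^2\ge y$, if there is one. This value satisfies $\mu_j(\delta)\le A_1^2\lambda/y$. Hence

$$\Theta_j\le\int_0^1\min\Big\{K,\frac{8A_1^2\lambda}{zy}\Big\}\,dy=O(\lambda^2/z).$$

It follows that $\|T\|^2=O(K\lambda^2/z^3)=O(K^{-3c}/\lambda)$. For large $A'$, this gives $\|T\|\le K^{-c}/2$. ∎

## Appendix F: Proof of Theorem 3

Each reduction samples the noise itself, to the polynomial precision that the simulated algorithm reads.

**A uniform deviation bound.** Consider at most $K$ trees of depth at most two, with leaves in $[-1,1]$, and a fixed noise distribution of bounded density. Let $x^0\in B$, and suppose each tree has a node inside $B$ with probability $O(p)$. Then, with probability $1-o(1)$,

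$$\sup_{x\in B}\big|f(x)-f(x^0)-\mathbb E[f(x)-f(x^0)]\big|=O\big(\sqrt{pKd\log K}+d\log K\big).\tag{7}$$

On a grid in $B$ of spacing at most $K^{-3}$, this follows from Bernstein's inequality and a union bound. With probability $1-o(1)$, no two thresholds are within $K^{-3}$ of each other. Every $x\in B$ then has a neighboring grid point with the same score, and with expected score within $o(1)$. This proves (7).

**(a)** We reduce from Max-Cut on a graph with $n$ vertices and $m\ge1$ edges. Use features $0,\dots,n$. Set all centers and all coordinates of $x^0$ to $1/2$. Let $\alpha(r)=\mathbb E\,\mathrm{sign}(r-\xi)$ for $\xi\sim\mathcal N(0,\sigma^2)$. Put $M=n^{\lceil3/c\rceil}$, $K=2mM+1$ and $p=\alpha(\epsilon)=\Theta(K^{-1/3+c})$. The score is $f'+f''-\lfloor mMp/2\rfloor$, where:

- $f'$ has $M$ depth-two trees for each graph edge $ij$. Each tests $x_i$ and then $x_j$, and outputs $+1$ if the outcomes differ and $-1$ otherwise.
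- $f''$ has $mM$ stumps on feature $0$, with leaves $-1$ and $+1$.

A tree of $f'$ has mean $-\alpha(x_i-\frac12)\alpha(x_j-\frac12)$. So the maximum of $\mathbb Ef'$ on the ball of radius $r$ is $M\alpha(r)^2\chi$, where $\chi=2\,\mathrm{maxcut}-m$.

The error in (7) is $o(Mp^2)$, because its ratio to $Mp^2$ is $O(m\sqrt{n\log K}\,K^{-3c/2})$. Thus, with probability $1-o(1)$, for all $r\le\epsilon$,

$$v^*(\mathrm{Ball}(x^0,r))=M\alpha(r)^2\chi+f'(x^0)+\max_{\mathrm{Ball}(x^0,r)}f''-\lfloor mMp/2\rfloor+o(Mp^2).\tag{8}$$

The reduction can compute the second, third and fourth terms. Hence the value of $v^*$ at $r=\epsilon$ determines the integer $\chi$.

For $r^*$, apply (7) to $f''$, and note that $|f'(x^0)|+|f''(x^0)|\le\sqrt K\log K$ with probability $1-o(1)$. Then (8) equals $mM(\alpha(r)-p/2)+o(Kp)$. It follows that $0<r^*<\epsilon$ and $\alpha(r^*)=(1/2+o(1))p$.

Almost surely, only one threshold is at distance exactly $r^*$ from $1/2$. So $v^*$ jumps by at most $2$ as it becomes positive, and $|v^*(\mathrm{Ball}(x^0,r^*))|\le2$. Equation (8) at $r=r^*$ again determines $\chi$.

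**(b)** We reduce from $d$-Clique on $n$ vertices, with $d\le n$. Assign vertex $a$ the interval $I_a=[\frac{3a-2}{3n},\frac{3a-1}{3n}]$. For each $i<j$ and each ordered pair $(a,a')$ of adjacent vertices, add a depth-four tree for the indicator of $x_i\in I_a,\ x_j\in I_{a'}$. Add the constant $\frac12-\binom d2$, and take $\sigma=n^{-2}$.

With probability $1-o(1)$, every threshold moves by less than $1/(7n)$. All perturbed copies of $I_a$ then contain its midpoint, and copies belonging to different vertices are disjoint. Hence $v^*([0,1]^d)>0$ exactly when there is a $d$-clique. The assumed algorithm would detect it in time $\Gamma(d)n^{o(d)}$.

**(c)** We again reduce from $d$-Clique with $d\le n$. Take $B=[0,\sigma]^d$ and write $y_i=(n+1)x_i/\sigma$. For $a\in\{0,\dots,n+1\}$, a node with center $\sigma+a\sigma/(n+1)$ satisfies

$$\mathbb E\,\mathbf 1[x_i>t]=\frac{(y_i-a)_+}{2(n+1)}\qquad\text{on }B.$$

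For $a=1,\dots,n$, define the hat function $H_a(y)=(y-a+1)_+-2(y-a)_++(y-a-1)_+$. Then $H_a(y_i)H_{a'}(y_j)/(4(n+1)^2)$ is the expected sum of $16$ depth-two trees with leaves in $\{0,\pm1\}$.

Take $M=n^{10}$ copies of these trees for each $i<j$ and each ordered adjacent pair $(a,a')$. The expected score is

$$\frac M{4(n+1)^2}\sum_{i<j}\ \sum_{a\sim a'}H_a(y_i)H_{a'}(y_j).$$

The double sum is multilinear on each unit cube, so it is maximized at an integer point. Its maximum is $\binom d2$ if there is a $d$-clique, and at most $\binom d2-1$ otherwise. The two cases differ in maximum expected score by $\Omega(n^8)$.

We have $K=O(n^{14})$ and $f(0)=0$. By (7) with $p=1$, the score is within $O(n^{7.5}\sqrt{\log n})$ of its mean throughout $B$, with probability $1-o(1)$. Subtract the constant $M(\binom d2-\frac12)/(4(n+1)^2)$. Then $v^*(B)>0$ exactly when there is a $d$-clique. The assumed algorithm would detect it in time $\Gamma(d)n^{o(d)}$. ∎
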